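# The Regret Region of Uncoordinated Channel and Power Allocation in NOMA Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Access points (APs) that share channels through non-orthogonal multiple access (NOMA) must learn the best joint allocation from private, noisy observations. A central controller can do so with regret $(C_0+o(1))\log T$, where $C_0$ is the Graves–Lai constant of the instance. This paper determines what uncoordinated APs can do. For Gaussian rewards, multiple plays and general interference patterns, we characterize exactly the instance-dependent constants that one policy can guarantee simultaneously. The characterization is a program whose constraints couple several instances. It is achieved without knowledge of the horizon or of the gaps. Every instance, taken alone, can be learned at the centralized rate. However, when the effect of interference is unknown, a policy that does so on all instances exists if and only if the feedback has a zero-error property across every cut of the network. Otherwise there is no instance-optimal policy, and no constant multiple of $C_0$ is attainable. Exact occupancy reports have this property even if most of them are erased, while arbitrarily rare full-support errors destroy it.

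**Index Terms:** Uncoordinated channel and power allocation, multi-player bandits, non-zero reward on collision, occupancy feedback, regret lower bounds, NOMA.

## I. Introduction

In a self-organizing network, APs select channels and power levels without a scheduler. With NOMA, sharing a channel reduces the rewards without necessarily cancelling them, and the reduction differs between APs. Each AP therefore holds only a part of the information that determines the best allocation. It can pass that part on only through the interference it causes.

The cost of this restriction has mostly been studied in the multi-player multi-armed bandit (MAB) framework with zero reward on collision. In [2], deliberate collisions are used to exchange statistics. The centralized constant is attained in [3] for homogeneous players with collision sensing, and the centralized order is attained in [4] for heterogeneous players. In these models, decentralization is essentially free [5].

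Less is known when collisions leave a noisy, non-zero reward. For homogeneous players, the bound of [6] contains an extra logarithmic term for communication. For heterogeneous players, the authors of [7] obtain regret $O(\log^{1+\delta}T)$ by building on the dynamics of [8], [9]. They also note that no lower bound above the centralized one is known. In [10], logarithmic regret is obtained in general games with noiseless payoffs and a one-bit broadcast. Error exponents for assigning labels over noisy channels are studied in [11].

The starting point of this work is [1], where each AP selects several channels and then its power levels, and regret $O(\log^{2+\delta}T)$ is obtained with known gaps. Two modeling choices are made there. The rewards ignore the identity of the interferers, to limit complexity. Moreover, the base station reports the occupancy of each chosen channel, which is regarded as necessary. This raises two questions: what is the best possible regret under general interference, and how much are the occupancy reports worth?

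The contributions are as follows:

- We determine the set of all simultaneously attainable regret constants (Theorem 1). This is a decentralized counterpart of the Graves–Lai theorem [12]. The converse holds even for labeled APs with shared randomness.
- We show that a cut-set divergence of the feedback governs the worst-case price of uncoordinated learning, up to factors depending only on the numbers of APs and plays (Theorem 2). With the feedback of [1], this price is zero.
- We work out two small networks (Propositions 1 and 2). For the reward law of [1] without feedback, the price is zero when the gap is at most the weaker AP's reward. In the worst case it grows quadratically in the ratio of the two.

Several ingredients are borrowed. The converse combines a standard change of measure [12], [18] with the cut-and-paste reasoning of communication complexity, applied to efficient allocations in [17]. A comparison with non-interacting users also appears in [11]. The policy estimates, verifies and falls back, as in [13], [14]. It signals through interference as in [2], [6], uses moods and epochs as in [7]–[9], and encodes beliefs in pulse positions as in [16]. Infinite divergences play the same role here as in feedback coding [15].

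Section II presents the model and the main theorem. Sections III to VI describe and analyze the policy and prove the converse. Section VII evaluates the feedback, and Section VIII concludes.

## II. System Model

### A. Channel and Power Allocation

There are $K\ge2$ APs, $M$ channels and $L$ power levels. A resource is a pair $r=(m,l)$ of a channel and a level. In each timeslot, AP $k$ chooses a set $a_k$ of $N$ resources on distinct channels, where $1\le N<M$. Let $\mathcal A$ be the set of profiles $a=(a_1,\dots,a_K)$, and let $k_m(a)$ be the occupancy of channel $m$.

On each $r\in a_k$, AP $k$ observes a Gaussian reward with unit variance and mean
$$\mu^\theta_{k,r}(a)=g_{k,r}(a)\,\theta\big(k,r,c_{k,r}(a)\big).\tag{1}$$
The factor $g_{k,r}(a)\in(0,1]$ and the label $c_{k,r}(a)$ are known. The smallest factor is $g_{\min}$. The unknown *instance* $\theta\in[0,\infty)^d$ has one coordinate for each triple that occurs in (1). The $KN$ coordinates used by a profile are *active* under it. Norms are maximum norms.

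The model includes the following cases.

- **(M1)** $L=1$, $c$ is constant and $g=1/k_m(a)$. This is the law $h_{k,m}/k_m$ of [1] when its occupancy limit does not bind.
- **(M2)** $g=1$ and $c=k_m(a)$. Rewards depend arbitrarily on the occupancy.
- **(M3)** $g=1$, and $c$ lists the APs on channel $m$ with their power levels.
- **(M4)** $g=1$ and $c=a$. With $N=L=1$, this is an arbitrary game with $M$ actions per player and nonnegative payoffs.

In (M3) and (M4), overload or decoding failure may give a zero mean, but the APs do not know this in advance.

Let $W_\theta(a)$ be the sum of the $KN$ means, and put $\Delta_\theta(a)=\max_bW_\theta(b)-W_\theta(a)$. The smallest positive gap is $\Delta_{\min}(\theta)$ and the largest is $\Delta_{\max}(\theta)$.

### B. Feedback and Policies

AP $k$ also receives a feedback symbol with a known law $q_k(a)$ on a finite alphabet. This covers no feedback, the exact occupancy reports of [1], and noisy reports. Given the profile, all rewards and symbols are independent of each other and of the past.

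Let $\nu_k^\theta(a)$ be the law of the whole observation of AP $k$. If $a_k=b_k$, then
$$\mathrm{KL}\big(\nu_k^\theta(a)\,\|\,\nu_k^\lambda(b)\big)=\tfrac12\sum_{r\in a_k}\big(\mu^\theta_{k,r}(a)-\mu^\lambda_{k,r}(b)\big)^2+\mathrm{KL}\big(q_k(a)\,\|\,q_k(b)\big).$$

An instance is *audible* if, for every $a$ and all $j\ne k$, some action $b_j$ gives $\nu_k^\theta(b_j,a_{-j})\ne\nu_k^\theta(a)$. No lower bound on this influence is assumed. Let $\Theta$ be the set of audible instances, which we assume nonempty.

Since $N<M$, AP $j$ can always join or leave a channel of AP $k$. Hence every instance is audible under exact occupancy reports. Under any feedback, so is every instance whose means depend on the other APs through the occupancy and decrease strictly with it.

An audible instance is *regular* if it has a unique optimal profile $a^*(\theta)$ and all means under that profile are positive. The set $\Theta^\circ$ of regular instances contains almost every instance (Appendix A).

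The APs know $K$ and their own labels, and they share a clock and a random seed. A policy maps the seed and an AP's own history to its next action. The regret is $R_\theta(T)=\mathbb E\sum_{t\le T}\Delta_\theta(a^t)$. A policy is *uniformly good* if $R_\theta(T)=o(T^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$. A function $C:\Theta^\circ\to[0,\infty]$ is *attainable* if one uniformly good policy satisfies
$$\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}\le C(\theta)\qquad\text{for all }\theta\in\Theta^\circ .$$

The centralized benchmark [12], [13] is
$$C_0(\theta)=\min_{\eta\ge0}\sum_a\eta_a\Delta_\theta(a)\quad\text{subject to}\quad\sum_a\eta_a\sum_k\mathrm{KL}\big(\nu_k^\theta(a)\,\|\,\nu_k^\lambda(a)\big)\ge1.\tag{2}$$
The constraint is imposed for every $\lambda$ that has the same means as $\theta$ under $a^*(\theta)$ and makes that profile suboptimal. Such a $\lambda$ satisfies $\|\lambda-\theta\|\ge\Delta_{\min}/(2KN)$. A constant $\eta$ therefore gives
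$$C_0(\theta)\le\frac{8|\mathcal A|K^2N^2\,\Delta_{\max}(\theta)}{g_{\min}^2\,\Delta_{\min}(\theta)^2}.\tag{3}$$

### C. The Regret Region

Uncoordinated APs face an error that a controller does not. They may believe in different instances, while each sees what its own belief predicts.

Let $F\subset\Theta^\circ$ be finite. A *pattern* is a map $s:F\to\mathcal A$, and $s^*$ is the pattern $\theta\mapsto a^*(\theta)$. In a slot assigned to $s$, an AP that believes in $\theta$ plays its component of $s(\theta)$. For beliefs $\boldsymbol\theta=(\theta_1,\dots,\theta_K)\in F^K$, the profile actually played is
$$s[\boldsymbol\theta]=\big(s(\theta_1)_1,\dots,s(\theta_K)_K\big).$$
If the true instance is $\lambda\in[0,\infty)^d$, the divergence between what the APs expect and what they observe is
$$I_{\boldsymbol\theta,\lambda}(s)=\sum_{k=1}^K\mathrm{KL}\Big(\nu_k^{\theta_k}\big(s(\theta_k)\big)\,\Big\|\,\nu_k^\lambda\big(s[\boldsymbol\theta]\big)\Big).$$

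The pair $(\boldsymbol\theta,\lambda)$ is a *confusion* if:

- **(C1)** $I_{\boldsymbol\theta,\lambda}(s^*)=0$;
- **(C2)** $s^*[\boldsymbol\theta]$ is suboptimal under $\lambda$;
- **(C3)** $I_{\boldsymbol\theta,\lambda}(s)<\infty$ for every pattern $s$.

A *schedule* gives each pattern a weight $x(s)\ge0$. It is *valid* if
$$\sum_s x(s)\,I_{\boldsymbol\theta,\lambda}(s)\ge1\qquad\text{for every confusion }(\boldsymbol\theta,\lambda).\tag{4}$$
Its cost at $\theta\in F$ is $\sum_sx(s)\Delta_\theta(s(\theta))$. Let $\mathcal R(F)\subset\mathbb R^F$ be the set of vectors that dominate the cost vector of some valid schedule.

**Theorem 1.** *A function $C:\Theta^\circ\to[0,\infty]$ is attainable if and only if $(C(\theta))_{\theta\in F}\in\mathcal R(F)$ for every finite $F\subset\Theta^\circ$ on which $C$ is finite. The policy can be chosen deterministic, with regret $O(\log T)$ on every regular instance.*

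No continuity of $C$ is required. The proof is given in Section IV.

Let $e_{\theta,a}$ be the pattern that sends $\theta$ to $a$ and agrees with $s^*$ elsewhere. The *centralized weights* of $\theta$ put weight $\eta_a$ on $e_{\theta,a}$, where $\eta$ solves (2). They satisfy (4) for the beliefs $(\theta,\dots,\theta)$, and they cost $C_0(\theta)$ at $\theta$ and nothing elsewhere. In particular, $\mathcal R(\{\theta\})=[C_0(\theta),\infty)$.

With $a^*=a^*(\theta)$, define the handshake cost
$$\Psi(\theta)=\sum_{j\ne k}\ \min_{b_j}\frac{\Delta_\theta(b_j,a^*_{-j})}{\mathrm{KL}\big(\nu_k^\theta(b_j,a^*_{-j})\,\|\,\nu_k^\theta(a^*)\big)}.$$
The sum is over ordered pairs, each minimum is over actions with a positive denominator, and $1/\infty=0$. Audibility makes $\Psi$ finite.

**Lemma 1.** *Let $\theta\in\Theta^\circ\setminus F$, where $F$ may be empty. A valid schedule on $F$ extends to a valid schedule on $F\cup\{\theta\}$ with unchanged costs on $F$ and cost at most $C_0(\theta)+\Psi(\theta)$ at $\theta$.*

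*Proof.* Extend each old pattern by $s(\theta)=a^*$, and add the centralized weights of $\theta$. This settles the beliefs in $F^K$ and the beliefs $(\theta,\dots,\theta)$.

For each pair $(j,k)$, let $b_j$ attain the minimum in $\Psi$, with denominator $d_{jk}$. Add weight $1/d_{jk}$ to $e=e_{\theta,(b_j,a^*_{-j})}$. Any remaining confusion has $\theta_k=\theta\ne\theta_j$ for some pair. For this pair, $e[\boldsymbol\theta]=s^*[\boldsymbol\theta]$, because AP $j$ does not make the move that AP $k$ expects. By (C1), the $k$th term of $I_{\boldsymbol\theta,\lambda}(e)$ equals $d_{jk}$, which is finite by (C3). Hence (4) holds. ∎

Theorem 1 and Lemma 1 have three consequences.

1. The function $C_0+\Psi$ is attainable, with or without feedback.
2. $\mathcal R(F)$ is exactly the set of constants that a uniformly good policy can guarantee on $F$. To see this, take $C=\infty$ outside $F$ and note that valid schedules restrict to subsets.
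3. Every single instance can be learned with constant $C_0$. Hence a policy that is best on all instances exists if and only if the function $C_0$ is attainable.

## III. Proposed Solution

Fix $C$ satisfying the condition of Theorem 1. By repeated use of Lemma 1, $\min\{C,C_0+\Psi\}$ satisfies it too. We may therefore assume that $C$ is finite everywhere.

### A. Signaling and Estimation

Let $Z_k$ be the vector of the rewards of AP $k$, followed by the indicator vector of its feedback symbol. The policy uses two routines, each with an integer precision $p$.

*Broadcasting a bit.* Given a baseline profile, AP $j$ uses one block of $p^3$ slots for each of its actions. The other APs hold their baseline actions. To send 0, AP $j$ also holds its baseline action. To send 1, it plays each of its actions for one block. AP $k$ decodes 1 if two block averages of $Z_k$ differ by more than $1/p$. Each AP needs to know only its own baseline action.

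*The routine* $\mathrm{Share}(p)$. The APs play every profile for $p^3$ slots, in a fixed order. Each AP estimates each of its coordinates by a sample mean under one profile that activates it, divided by the factor $g$. It rounds the result to the nearest point of $\{0,1/p,\dots,p\}$. The APs then broadcast the results in binary, in turn, around a fixed baseline.

### B. Candidate Instances

For an integer $n$, let
$$\Theta_n=\{\theta\in\Theta^\circ:\ \|\theta\|\le n,\ \Delta_{\min}(\theta)\ge1/n,\ C(\theta)\le n\}.$$
Divide $[0,n]^d$ into cubes of side $n^{-4}$. In each cube that meets $\Theta_n$, choose a point of the intersection where $C$ is within $1/n$ of its infimum on the intersection. These points form a finite set $F_n$.

Fix a valid schedule $x_n$ on $F_n$ with costs at most $C$. For each $\theta\in F_n$,
$$\sum_{s:\ s(\theta)\ne a^*(\theta)}x_n(s)\le \frac{C(\theta)}{\Delta_{\min}(\theta)}\le n^2.\tag{5}$$

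Let $n_i$ be the largest $n\le\log i$ with $F_n\ne\emptyset$ and $|\mathcal A|^{|F_n|}\le i^{1/4}$. It is defined from some $i_0$ on, is nondecreasing, and tends to infinity.

### C. Proposed Algorithm

All ties are broken by fixed orders common to the APs.

**Algorithm 1** (AP $k$, epoch $i=i_0,i_0+1,\dots$). Put $n=n_i$, $\tau=n^{-3}$ and $w_i=2i-1$.

1. **Exploration phase.** Run $\mathrm{Share}(\lceil i^{1/5}\rceil)$. Among the members of $F_n$ within $2n^{-4}$ of the estimate, take as the belief $\theta_k$ one with the smallest $C$. If there is none, take the first member of $F_n$. The *proposal* is $a^*(\theta_k)_k$.

2. **Verification phase.** For each pattern $s$ on $F_n$, in a fixed order, play $s(\theta_k)_k$ for a block of $\ell(s)$ slots, where
$$\ell(s^*)=i^2,\qquad \ell(s)=\big\lceil(1+4/n)\,w_i\,x_n(s)+\sqrt i\,\big\rceil\quad(s\ne s^*).$$
AP $k$ *passes* if two conditions hold in every block. The average of $Z_k$ is within $\tau$ of its expectation under $\nu_k^{\theta_k}(s(\theta_k))$, and no feedback symbol that is impossible under this law occurs.

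3. **Alarm phase.** AP $k$ is *content* if it passed, with the same proposal, in all epochs $\lceil\sqrt i\rceil,\dots,i$. Each AP in turn broadcasts 0 if it is content and 1 otherwise, with precision $i^3$ and the proposals as the baseline. An AP that sent or decoded a 1 runs $\mathrm{Share}(i^3)$ and selects its component of the first optimal profile of the new estimate. Any other AP holds its proposal during that time and selects it.

4. **Exploitation phase.** Play the selected action for $\lceil e^{i^2}\rceil$ slots.

All phase lengths are deterministic, so the APs remain synchronized. The first three phases of epoch $i$ last $O(i^{12})$ slots in total.

## IV. Regret Analysis

The analysis uses Lemmas 2 to 4 of Sections V and VI. Constants, and the meaning of "large $i$", may depend on the true instance $\theta$.

### A. Regret in the Exploration and Verification Phases

Let $\theta\in\Theta^\circ$. Call epoch $i$ *clean* if all APs pass and hold a common belief $\hat\theta$ with
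$$\|\hat\theta-\theta\|\le3n^{-4},\qquad C(\hat\theta)\le C(\theta)+1/n.$$

Exploration lasts $O(i^{4/5})=o(w_i)$ slots. In a clean epoch with $i$ large, $a^*(\hat\theta)=a^*(\theta)$ and $\Delta_\theta(a)\le(1+o(1))\Delta_{\hat\theta}(a)$ for all $a$. The block of $s^*$ then has no regret. There are at most $i^{1/4}$ other blocks, and their total regret is at most
$$(1+o(1))\,w_i\,C(\hat\theta)+O(i^{3/4})\le(C(\theta)+o(1))\,w_i.$$
By Lemma 3, the epochs that are not clean contribute a finite total to the expected regret of these phases.

### B. Regret in the Alarm Phase

Again let $\theta\in\Theta^\circ$ and let $i$ be large. Suppose that epochs $\lceil\sqrt i\rceil,\dots,i$ are clean and that the $K$ alarm bits are decoded correctly. Then the APs play $a^*(\theta)$ throughout the phase.

By Lemmas 2 and 3, this event fails with probability at most $i\,e^{-i^{1/12}}+Ke^{-c_\theta i^3}$. The phase lasts $O(i^{12})$ slots, so its expected regret is summable over $i$.

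### C. Regret in the Exploitation Phase

Now let $\theta$ be any audible instance. If the alarm bits are decoded correctly, either all APs run $\mathrm{Share}(i^3)$ or none does. For large $i$, a successful run makes them select the same optimal profile. Hence exploitation is suboptimal only in two cases.

1. An alarm bit or the joint run of $\mathrm{Share}(i^3)$ fails. This has probability at most $(K+1)e^{-c_\theta i^3}$.
2. All APs are content and their proposals form a suboptimal profile.

In the second case, all APs passed with suboptimal proposals in each of the epochs $\lceil\sqrt i\rceil,\dots,i$. The weights $w$ of these epochs sum to $i^2-(\lceil\sqrt i\rceil-1)^2\ge i^2-i$. Applying Lemma 4 to them successively bounds the probability by
$$\exp\big(-(1+1/n_i)(i^2-i)\big)\le e^{-i^2-i}$$
for large $i$. After multiplication by $\lceil e^{i^2}\rceil$, both probabilities are summable. The total expected exploitation regret is therefore finite.

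### D. Regret of the Proposed Policy

If slot $T$ lies in epoch $i>i_0$, then $\log T\ge(i-1)^2$. On every audible instance the regret is $O(i^{13})$, so the policy is uniformly good. On a regular instance,
$$R_\theta(T)\le(C(\theta)+o(1))\sum_{i'\le i}w_{i'}+O(1)\le(C(\theta)+o(1))\log T.$$
This proves the sufficiency part of Theorem 1.

### E. Converse

Let a uniformly good policy attain $C$, and let $C$ be finite on a finite set $F$. Run one copy of the whole network for each $\theta\in F$. Give all copies the same seed and independent observation noise. The profiles played in slot $t$ form a random pattern $\sigma_t$.

Let $Q$ be the law of this experiment up to slot $T$. Put $x_T(s^*)=0$ and
$$x_T(s)=\frac{\mathbb E_Q\,\#\{t\le T:\sigma_t=s\}}{\log T}\qquad(s\ne s^*).$$
The cost of $x_T$ at $\theta$ is $R_\theta(T)/\log T$. Every $s\ne s^*$ has a positive gap at some member of $F$, so $x_T$ is bounded. Let $x$ be a limit along a subsequence. Its costs are at most $C$, and it remains to prove (4).

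Consider a confusion $(\boldsymbol\theta,\lambda)$ with $\lambda$ audible. For each $k$, mark AP $k$ of the copy $\theta_k$. Define a second law $P$ by making one change: marked AP $k$ now draws its observation from $\nu_k^\lambda(\sigma_t[\boldsymbol\theta])$.

The action of an AP depends only on the seed and its own history. Under $P$, the $K$ marked APs therefore form a run of the policy on $\lambda$, with profiles $\sigma_t[\boldsymbol\theta]$. By the chain rule, (C1) and (C3),
$$\mathrm{KL}(Q\|P)=\log T\sum_sx_T(s)\,I_{\boldsymbol\theta,\lambda}(s).\tag{6}$$

Let $E$ be the event that $\sigma_t=s^*$ in at least $T/2$ slots. Since $x_T$ is bounded, Markov's inequality gives $Q(E)\to1$. By (C2) and uniform goodness,
$$P(E)\le\frac{2R_\lambda(T)}{T\,\Delta_\lambda(s^*[\boldsymbol\theta])}\le T^{-1+o(1)}.$$
Data processing now yields
$$\mathrm{KL}(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2\ge(1-o(1))\log T.$$
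The coefficients in (6) are finite, so passing to the limit gives (4).

If $\lambda$ is not audible, fix its coordinates that are active under $s^*[\boldsymbol\theta]$. They are positive by (C1) and regularity. By Appendix A, $\lambda$ is a limit of audible instances with the same fixed coordinates. Conditions (C1)–(C3) hold for those near $\lambda$, and $I_{\boldsymbol\theta,\lambda}(s)$ is continuous in $\lambda$. Thus (4) holds for $\lambda$ as well, and Theorem 1 is proved. ∎

## V. Exploration Phase

The exploration phase is too short to reach an error probability of order $1/T$. It only has to produce a good common belief in most epochs. The same routines, with a higher precision, make the alarm reliable.

**Lemma 2.** *$\mathrm{Share}(p)$ lasts $O(p^4)$ slots. For each $\theta\in\Theta$ there is $c_\theta>0$ such that, for large $p$, each of the following has probability at least $1-e^{-c_\theta p}$:*

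*(a) a broadcast bit is decoded correctly by all APs, for any given sender and baseline;*

*(b) after $\mathrm{Share}(p)$, all APs hold the same estimate, and it is within $1/p$ of $\theta$.*

*Proof.* See Appendix B.

## VI. Verification Phase

The verification phase accepts a good common belief. It rejects any beliefs that lead to a suboptimal profile, whether or not the APs agree on them.

**Lemma 3.** *For $\theta\in\Theta^\circ$ and large $i$, epoch $i$ is clean with probability at least $1-e^{-i^{1/6}}$.*

*Proof.* See Appendix C.

**Lemma 4.** *Let $i$ be large and let $\lambda$ be the true instance. Condition on any history up to the verification phase of epoch $i$ in which the proposals form a suboptimal profile. Then all APs pass with probability at most $\exp(-(1+1/n_i)w_i)$.*

*Proof.* See Appendix D.

## VII. The Value of Occupancy Feedback

### A. A Cut-Set Criterion

For a nonempty proper subset $S$ of the APs, define
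$$D(S)=\max_{a,b\in\mathcal A}\Big\{\sum_{k\in S}\mathrm{KL}\big(q_k(a)\,\|\,q_k(a_S,b_{-S})\big)+\sum_{k\notin S}\mathrm{KL}\big(q_k(b)\,\|\,q_k(a_S,b_{-S})\big)\Big\},$$
and let $D^*=\min_SD(S)\in[0,\infty]$.

Exact occupancy reports give $D^*=\infty$. This remains true if they are erased with any probability below one. If the support of each $q_k(a)$ depends only on $a_k$, as with full-support reporting errors, then $D^*<\infty$.

**Theorem 2.** *(i) If $D^*>0$, then $C_0+4^K\Delta_{\max}/D^*$ is attainable. In particular, $C_0$ is attainable if $D^*=\infty$.*

*(ii) In each of (M2)–(M4), if $\alpha C_0+\rho\Delta_{\max}$ is attainable for finite constants $\alpha,\rho\ge0$, then $\rho\ge1/(4KND^*)$.*

*Consequently, in these models, an instance-optimal policy exists if and only if $D^*=\infty$. If $D^*<\infty$, no constant multiple of $C_0$ is attainable.*

*Proof.* (i) Fix $F$ and start with the centralized weights of all its members. For each $S$, let $(a,b)$ attain $D(S)$, and spread a total weight $2^K/D^*$ uniformly over all maps $F\to\{a,b\}$. The additional cost at $\theta$ is at most $4^K\Delta_{\max}(\theta)/D^*$.

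Given beliefs that are not all equal, take $S=\{k:\theta_k=\theta_1\}$. At least a fraction $2^{-K}$ of the maps for this $S$ send $\theta_1$ to $a$ and all other beliefs to $b$. Each such map has $I_{\boldsymbol\theta,\lambda}(s)\ge D(S)\ge D^*$. If $D^*$ is finite, (4) follows. If it is infinite, (C3) fails and there is no constraint. Theorem 1 now applies.

(ii) We may assume $D^*<\infty$. Choose $S$ with $D(S)=D^*$, and APs $j\in S$ and $k\notin S$. Choose a profile $a^\circ$ and a channel $m^\circ$ that $k$ uses and $j$ does not. Let $0<\varepsilon\le1$ and $H>KN$. We build two instances whose mean on a resource of channel $m$ is $\varepsilon/k_m(a)$ plus $H$ times a coefficient.

- In instance $B$, an AP has coefficient 3 on its resources in $a^\circ$, and 1 elsewhere.
- Instance $A$ differs in two places. AP $j$ has coefficient 4 on $(m^\circ,1)$. AP $k$ has coefficient 1 on its $a^\circ$-resource of channel $m^\circ$ whenever $k_{m^\circ}(a)>k_{m^\circ}(a^\circ)$.

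The means decrease strictly with the occupancy, so both instances are audible. In both, every $a\ne a^\circ$ has a coefficient equal to 1. This is clear unless the instance is $A$ and $j$ uses $(m^\circ,1)$. In that case, either another AP has left its $a^\circ$-resource on $m^\circ$, or the occupancy has risen and $k$ has coefficient 1.

At most one coefficient equals 4. Both instances are therefore regular with optimum $a^\circ$, and all other profiles have gaps in $[H-KN\varepsilon,\ KN(2H+\varepsilon)]$. By (3), $C_0(A)$ and $C_0(B)$ are $O(1/H)$.

Let the APs in $S$ believe in $A$ and the others in $B$. Let $\lambda$ give each AP the coordinates of its own belief. Then (C1) holds. Under $\lambda$, AP $k$ has the coordinates of $B$, so moving one resource of $j$ to $(m^\circ,1)$ gains at least $H-KN\varepsilon>0$. This gives (C2).

Under $\lambda$, the means of each AP depend on the other APs only through the $\varepsilon$-term. Hence
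$$I_{\boldsymbol\theta,\lambda}(s)\le D^*+KN\varepsilon^2/2\qquad\text{for all }s,$$
which also gives (C3). Every pattern other than $s^*$ has gap at least $H-KN\varepsilon$ at $A$ or at $B$. By Theorem 1, each attainable $C$ satisfies
$$C(A)+C(B)\ge\frac{H-KN\varepsilon}{D^*+KN\varepsilon^2/2}.$$
Insert $C=\alpha C_0+\rho\Delta_{\max}$ and divide by $H$. Letting $H\to\infty$ and then $\varepsilon\to0$ gives $4KN\rho\ge1/D^*$. ∎

### B. An Exact Trade-off With Noisy Reports

For the rest of this section, $K=M=2$ and $N=L=1$. Consider (M2), and let each occupancy report be wrong with probability $\varphi\in(0,1/2)$. Put $D=(1-2\varphi)\log\frac{1-\varphi}{\varphi}$.

Fix $H>0$. In instance $A$, AP 1 earns $H$ on channel 1 and $2H$ on channel 2, whatever the occupancy. AP 2 earns $3H$ when alone on channel 2, and $H$ otherwise. Instance $B$ is obtained by exchanging both the APs and the channels. Both instances have optimum $a^*=(1,2)$.

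**Proposition 1.** *We have $C_0(A)=C_0(B)=10/H$, and*
$$\mathcal R(\{A,B\})=\Big\{(C_A,C_B):\ C_A\ge\frac{10}H,\ \ C_B\ge\frac{10}H,\ \ C_A+C_B\ge\frac H{2D}+\frac7H\Big\}.$$
*Thus one policy attains both centralized constants if and only if $H^2\le26D$.*

*Proof.* In each instance, the profile $(2,1)$ has gap $H$, and the two collision profiles have gaps $H$ and $2H$. Let $\eta^\theta_a$ be the total weight of the patterns with $s(\theta)=a$. Each profile has its own two coordinates. Equal beliefs therefore impose exactly $\eta_a^\theta\ge4/\Delta_\theta(a)^2$ for $a\ne a^*$, which costs $10/H$.

For unequal beliefs, the feedback part of $I_{\boldsymbol\theta,\lambda}(s)$ is $D\operatorname{dist}(s(A),s(B))$, where dist is the Hamming distance. For the beliefs $(A,B)$, let $\lambda$ give each AP the coordinates of its own belief. The reward part then vanishes, and $a^*$ earns $2H$ while $(2,1)$ earns $4H$. This is a confusion, so the triangle inequality gives
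$$\sum_a(\eta^A_a+\eta^B_a)\operatorname{dist}(a,a^*)\ge1/D.\tag{7}$$

Conversely, suppose that $\eta^A,\eta^B$ meet these conditions, and put weight $\eta_a^\theta$ on $e_{\theta,a}$. This schedule is valid, since the feedback alone settles all unequal beliefs.

The minimal weights contribute $26/H^2$ to the left side of (7). Any further contribution is cheapest on $(2,1)$, where it costs $H/2$ per unit at either instance. The sum constraint is therefore $C_A+C_B\ge20/H+(H/2)(1/D-26/H^2)$, as claimed. ∎

### C. The Reward Law $h_{k,m}/k_m$ Without Feedback

Consider (M1) with no feedback. A collision earns at most the average of the two collision-free assignments. For a regular instance, let $\Delta$ be the gap between these two assignments, and let $u$ be the smaller of the two rewards under the optimum.

**Proposition 2.** *We have $C_0=4/\Delta$, and the function $(4/\Delta)\max\{1,(\Delta/u)^2\}$ is attainable. If $(4/\Delta)f(\Delta/u)$ is attainable, then $f(z)\ge z^2/16$ for all $z>0$.*

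*Proof.* Call the worse collision-free assignment the swap. An alternative in (2) must raise the sum of its two gains by more than $\Delta$, so weight $4/\Delta^2$ on the swap is feasible. Conversely, raise each of these gains by an amount decreasing to $\Delta/2$. In the limit, the swap gives divergence $\Delta^2/4$ at cost $\Delta$, and a collision gives $\Delta^2/32$ at cost at least $\Delta/2$. Hence $C_0=4/\Delta$.

For attainability, put weight $4/\min\{\Delta,u\}^2$ on $e_{\theta,\mathrm{swap}}$ for each $\theta\in F$. This settles equal beliefs. Consider a confusion with $\theta_1\ne\theta_2$, and write $u_k=u(\theta_k)$. Under $e_{\theta_1,\mathrm{swap}}$, only AP 1 leaves its proposal. The mean of AP 2 is then half or twice the value it expects, so the divergence is at least $u_2^2/8$. By symmetry, the left side of (4) is at least
$$\frac12\Big(\frac{u_2^2}{u_1^2}+\frac{u_1^2}{u_2^2}\Big)\ge1.$$

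For the last claim, take the gain matrices
$$A=\begin{pmatrix}1&2\\1&z+2\end{pmatrix},\qquad B=\begin{pmatrix}z+2&1\\2&1\end{pmatrix},\qquad\lambda=\begin{pmatrix}1&2\\2&1\end{pmatrix},$$
with rows indexed by APs. Both $A$ and $B$ have $\Delta=z$ and $u=1$, and all their positive gaps are at least $z/2$. The pair $((A,B),\lambda)$ is a confusion whose divergence is at most 1 on every pattern. Theorem 1 gives $8f(z)/z\ge z/2$. ∎

## VIII. Conclusion

The first-order regret of uncoordinated channel and power allocation is described exactly by a region that couples different instances. The APs must gather evidence that they hold compatible beliefs, and a policy decides on which instances this evidence is paid for. Since each instance alone can be learned at the centralized rate, no single-instance lower bound reveals this cost. Exact occupancy reports remove it, but they are not needed for logarithmic regret.

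The results assume Gaussian reward noise, in place of the uniform rewards of [1], and labeled, synchronized APs. The policy establishes the limits and is not designed for practice. It enumerates profiles and patterns, and its lower-order terms may be very large. Efficient policies with finite-time guarantees remain open.

## Appendix A: Density of Audible and Regular Instances

Fix a profile and positive values for its active coordinates. We show that almost every choice of the other coordinates gives an audible instance.

Audibility fails at a triple $(a,j,k)$ only if $q_k(b_j,a_{-j})=q_k(a)$ and $\mu_{k,r}(b_j,a_{-j})=\mu_{k,r}(a)$ for all $b_j$ and all $r\in a_k$. Since $\Theta\ne\emptyset$, either one of the feedback equalities is false, or one of the equations between means is nontrivial.

A nontrivial equation has one of two forms. It may force one coordinate to vanish, which is impossible for a fixed coordinate and a null event for a free one. It may instead relate two distinct coordinates with the same $(k,r)$. At most one of these is fixed, so this is also a null event. A union over the finitely many triples proves the claim.

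If $a\ne b$, some coordinate is active under $b$ and not under $a$. Hence $W_\theta(a)=W_\theta(b)$ holds only on a hyperplane. Almost every instance is therefore regular. ∎

## Appendix B: Proof of Lemma 2

Every centered coordinate of $Z_k$ is 1-subgaussian. An average of $\ell$ samples thus deviates from its mean by more than $y$ with probability at most $2e^{-\ell y^2/2}$.

The expectation of $Z_k$ determines the law of the observation. By audibility, there is $\gamma>0$ such that, for every baseline and all $j\ne k$, some action of $j$ moves this expectation by at least $\gamma$.

Except with probability $O(e^{-p/8})$, all block averages of a broadcast are within $1/(2p)$ of their expectations. On this event, a 0 produces differences of at most $1/p$. A 1 produces, for each listener, a difference of at least $\gamma-1/p$, which exceeds $1/p$ for large $p$. This proves (a).

Except with probability $O(e^{-g_{\min}^2p/8})$, every unrounded estimate has error at most $1/(2p)$. For $p\ge\|\theta\|$, the rounded estimates then have error at most $1/p$. They take $O(\log p)$ bits, so the routine lasts $O(p^3\log p)$ slots. A union bound proves (b). ∎

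## Appendix C: Proof of Lemma 3

For large $i$, we have $\theta\in\Theta_n$, $i^{-1/5}\le n^{-4}$ and $n\ge6$. Suppose that the event of Lemma 2(b) occurs. The representative of the cube containing $\theta$ is then within $2n^{-4}$ of the common estimate. All APs therefore choose the same $\hat\theta$, with $\|\hat\theta-\theta\|\le3n^{-4}$ and $C(\hat\theta)\le C(\theta)+1/n$.

In block $s$ they play $s(\hat\theta)$. The feedback has the predicted law, and the mean rewards are within $3n^{-4}\le\tau/2$ of their predictions. Each of the at most $i^{1/4}$ blocks has length at least $\sqrt i$. The total failure probability is thus at most
$$e^{-c_\theta i^{1/5}}+O(i^{1/4})\,e^{-\sqrt i\,\tau^2/8}.$$
Since $\tau\ge(\log i)^{-3}$, this is at most $e^{-i^{1/6}}$ for large $i$. ∎

## Appendix D: Proof of Lemma 4

The conditioning fixes the beliefs $\boldsymbol\theta$, and hence all actions of the phase. The observations are then independent. Put $\hat a=s^*[\boldsymbol\theta]$ and
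$$y^\lambda_{k,r}(s)=\big|\mu^{\theta_k}_{k,r}(s(\theta_k))-\mu^\lambda_{k,r}(s[\boldsymbol\theta])\big|,\qquad f_k(s)=\mathrm{KL}\big(q_k(s(\theta_k))\,\|\,q_k(s[\boldsymbol\theta])\big).$$

**Step 1: the probability of passing.** If some $f_k(s)$ is infinite, AP $k$ expects a symbol that cannot occur. For large $n$, its predicted probability exceeds $\tau$, so the AP surely fails. Assume from now on that all $f_k(s)$ are finite.

The test of one reward coordinate succeeds with probability at most $\exp(-\ell(s)(y^\lambda_{k,r}(s)-\tau)_+^2/2)$.

For a feedback test, let $q$ be the predicted law and $q'$ the true one. On success, only symbols in the support of $q$ occur, with frequencies within $\tau$ of $q$. The log-likelihood ratio of $q$ to $q'$ is then at least
$$\ell(s)\Big(\mathrm{KL}(q\|q')-\tau\sum_{v:\,q(v)>0}\Big|\log\frac{q(v)}{q'(v)}\Big|\Big)\ge\ell(s)(1-1/n)\,\mathrm{KL}(q\|q').$$
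The inequality holds for large $n$, because there are finitely many pairs $(q,q')$ and $\tau=n^{-3}$. Both sides vanish when $q=q'$. A change of measure bounds the probability of success by the exponential of minus the right side.

Consequently, all APs pass with probability at most $\exp(-\sum_s\ell(s)J(s))$, where
$$J(s)=\frac12\sum_{k,r}\big(y^\lambda_{k,r}(s)-\tau\big)_+^2+(1-1/n)\sum_kf_k(s)\ \ge0.$$

**Step 2: the block of $s^*$.** Suppose that some $f_k(s^*)>0$ or some $y^\lambda_{k,r}(s^*)>2\tau$. For large $i$, we then have $J(s^*)\ge\tau^2/2$ and
$$\ell(s^*)J(s^*)\ge\frac{i^2}{2\log^6i}\ge2w_i,$$
which suffices. Assume from now on that neither happens.

**Step 3: a nearby confusion.** Change the $KN$ coordinates of $\lambda$ that are active under $\hat a$ so that all $y_{k,r}(s^*)$ vanish. Each moves by at most $2\tau/g_{\min}$ and remains nonnegative. The sum reward of any profile changes by at most $2KN\tau/g_{\min}$.

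Choose $b$ with $W_\lambda(b)>W_\lambda(\hat a)$. Some AP uses a resource under $b$ that it does not use under $\hat a$. The corresponding coordinate is active under $b$ and not under $\hat a$. Raise it by $\kappa\tau$, where $\kappa=4KN/g_{\min}^2$. This adds at least $4KN\tau/g_{\min}$ to the sum reward of $b$, and nothing to that of $\hat a$.

The resulting instance $\lambda'$ satisfies $\|\lambda'-\lambda\|\le\kappa\tau$ and $W_{\lambda'}(b)>W_{\lambda'}(\hat a)$. Thus $(\boldsymbol\theta,\lambda')$ is a confusion on $F_n$.

**Step 4: using validity.** For $y,z\ge0$,
$$(y-z)_+^2\ge(1-1/n)y^2-nz^2.$$
This is clear when $y<z$, and otherwise follows from $2yz\le y^2/n+nz^2$. Since $y^\lambda_{k,r}(s)\ge y^{\lambda'}_{k,r}(s)-\kappa\tau$, it gives
$$J(s)\ge(1-1/n)\,I_{\boldsymbol\theta,\lambda'}(s)-\tfrac12KN(1+\kappa)^2\,n\tau^2.$$

Let $\mathcal S$ be the set of patterns with $s(\theta_k)\ne a^*(\theta_k)$ for some $k$. By (C1), $I_{\boldsymbol\theta,\lambda'}$ vanishes outside $\mathcal S$. By (5), the total weight of $\mathcal S$ is at most $Kn^2$. Validity of $x_n$ now yields, for large $n$,
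$$\sum_{s\in\mathcal S}x_n(s)J(s)\ge1-\frac1n-O(n^{-3})\ge1-\frac2n.$$
Finally, for $n\ge8$,
$$\sum_s\ell(s)J(s)\ge(1+4/n)(1-2/n)\,w_i\ge(1+1/n)\,w_i.\qquad∎$$
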